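# How Far Fairness Extrapolates: Matching Information-Theoretic Bounds for Fair Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fair domain generalization contain a distance from the unseen target to the source domains, which is usually treated as beyond the learner's control. We determine how much of it is unavoidable. Suppose the learner has a domain classifier with excess cross-entropy at most $\delta$. For arbitrary sources and an arbitrary target we define an *extrapolation distance* $\mathcal E_\delta$. It never exceeds the total variation distance from the target to the affine span of the sources, and it can vanish with $\delta$ for targets far outside that span.

We give a method that matches the source accuracy of the best fair classifier independent of the shifting features. On every target, its risk and equalized odds violation grow by $O(\mathcal E_\delta)$. For every choice of source laws and every target law with bounded density ratio, no learner with this accuracy can improve the guarantee by more than a factor of eight, at any sample size. The lower bound rests on a Kantorovich–Rubinstein formula for unique information.

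## 1 Introduction

A classifier trained on a few hospitals, age groups or image styles is often deployed on another one. Fair domain generalization (FairDG) asks that accuracy and group fairness both survive this move. Lian et al. (2025) bound the target risk and the equalized odds (EOD) violation using mutual information terms, which training can reduce, and a total variation (TV) distance to the source mixture, which it cannot. That distance is large precisely when the target is new.

Their experiments suggest that more is possible. Their method performs better when its penalties use learned embeddings in place of domain and group labels, a difference their bounds do not capture. This raises a basic question: **given the sources and an imperfect domain classifier, which targets can a learner reach, and with what error?** We answer it up to a universal constant.

(1) We replace the source–target distance by a smaller quantity $\mathcal E_\delta$ and prove a matching lower bound for each configuration of sources and target with bounded density ratio. No distribution over domains or parametric model is assumed.

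(2) We prove a duality between unique information and functions that are smooth relative to entropy. It is the reason the two bounds meet.

(3) We give a method that attains the bound without knowing the target. It uses the domain label and the learned posterior jointly. For smooth shifts its error is $O(\delta)$, whereas penalizing the two separately can leave an error of order $\sqrt\delta$.

## 2 Related Works

**Bounds for unseen domains.** Albuquerque et al. (2019), Pham et al. (2023) and Lian et al. (2025) pay a distance from the target to a source or a mixture of sources. Krueger et al. (2021) extend mixtures to affine combinations. Dong et al. (2024) and Dwork et al. (2025) instead draw sources and target from a common distribution over domains. Appendix D gives a closer comparison.

**Learning what shifts.** The domain posterior is a propensity score (Rosenbaum and Rubin 1983). The gap between invariance and independence from a sufficient statistic goes back to Basu (1955). Under rank conditions, several domains identify the shifting latent variables at the population level (Hyvärinen and Morioka 2016; Li et al. 2023). Bao et al. (2022) learn unstable features and then train against them. Rosenfeld et al. (2021) show that invariant risk minimization can fail under nonlinear mixing, and Chen et al. (2022) leave nonlinear models as a question. These works do not determine the optimal error when the shifting features are learned imperfectly.

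**Tools we build on.** Our penalty combines Savage's (1971) representation of proper losses with the first-order correction used in debiased estimation (Chernozhukov et al. 2018). Lower bounds relative to a black-box estimate were developed by Balakrishnan et al. (2023), and deriving hard instances by convex duality follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Theorem 3 is an entropic counterpart of the Hessian duality of Bołbotowski and Bouchitté (2024), and Lemma 2 is a counterpart of Ilmanen's (1993) insertion lemma. Unique information was defined by Bertschinger et al. (2014).

## 3 Problem Formulation

| Symbol | Description |
|---|---|
| $X,\ Y\in\mathcal Y,\ G\in\mathcal G$ | Input, class and group, with $\mathcal Y,\mathcal G$ finite |
| $D\in\{1,\dots,m\}$ | Source domain |
| $c=(y,g)$ | A *cell* |
| $\mu_c$ | Law of $X$ in cell $c$, pooled over the sources |
| $Q_c$ | Law of $X$ in cell $c$ of the target |
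| $\Sigma$ | Probability simplex with vertices $e_1,\dots,e_m$ |
| $\pi_c(x)\in\Sigma$ | Law of $D$ given $X=x$ and $(Y,G)=c$ |
| $\phi(p)=\sum_dp_d\log p_d$ | Negative entropy, in nats |

We omit $c$ when working in one cell.

**Assumption 1.** There are $m\ge2$ sources, each with positive weight in every cell. The source and target laws are otherwise arbitrary.

**Assumption 2.** The learner has a domain classifier $\hat\pi_c(x)\in\Sigma$ and a number $\delta$ such that, in every cell,
$$\mathbb E_{\mu_c}\,\mathrm{KL}\big(\pi_c(X)\,\|\,\hat\pi_c(X)\big)\le\delta .$$
The left side is the excess cross-entropy of $\hat\pi$ on the sources.

**Risk and fairness.** A classifier $h$ maps $x$ to a possibly random prediction $\hat Y$. For $A\subseteq\mathcal Y$ write $h_A(x)=\Pr(\hat Y\in A\mid X=x)$. If $C_{y,g}$ is the law of $\hat Y$ in cell $(y,g)$, put
$$\mathcal R=\frac1{|\mathcal Y||\mathcal G|}\sum_{y,g}\big(1-C_{y,g}(y)\big),\qquad
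\Delta=\frac{2}{|\mathcal Y||\mathcal G|(|\mathcal G|-1)}\sum_y\sum_{\{g,g'\}}\mathrm{TV}(C_{y,g},C_{y,g'}).$$
These are the balanced error and the EOD violation of Lian et al. The subscripts src and tgt refer to $\mu_c$ and $Q_c$.

**Benchmark.** Constant classifiers are fair everywhere, so fairness must be paired with an accuracy requirement. Call $h$ *stable* if $\hat Y$ is independent of $\pi_c(X)$ under every $\mu_c$. For a class $\mathcal H$ containing a constant classifier, and $\gamma\ge0$, let
$$\mathcal R^*(\gamma)=\inf\{\mathcal R_{\rm src}(h):h\in\mathcal H\text{ stable},\ \Delta_{\rm src}(h)\le\gamma\}.$$

Suppose that, within each cell, the domains differ only in the law of an unknown feature $S=s(X)$. Then $\pi_c$ is a function of $S$, so every classifier with $\hat Y\perp S\mid Y,G$ is stable. The benchmark is therefore at least as accurate as an oracle that knows $S$ and enforces independence from it.

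## 4 Theoretical Bounds

All proofs are in Appendices A–C. For continuous $u:\Sigma\to\mathbb R$, define its *curvature*
$$\|u\|=\inf\{L\ge0:\ L\phi+u\text{ and }L\phi-u\text{ are convex}\}.$$
This seminorm vanishes exactly on affine functions. Since $\nabla^2\phi\succeq I$, every $C^2$ function satisfies $\|u\|\le\max_\Sigma\|\nabla^2u\|_{\rm op}$. Below, $u$ always has finite curvature.

Write $u(\pi)\mu$ for the signed measure with density $u(\pi(x))$ relative to $\mu$. For measures of equal total mass, $\mathrm{TV}(Q,Q')=\sup_{0\le f\le1}\int f\,d(Q-Q')$.

**Definition (extrapolation distance).**
$$\mathcal E_\delta(Q)=\inf\Big\{\mathrm{TV}\big(Q,\,u(\pi)\mu\big)+\delta\|u\|\ :\ \mathbb E_\mu u(\pi)=1\Big\}.\tag{1}$$
Let $\bar{\mathcal E}_\delta$ be the average of $\mathcal E_\delta(Q_c)$ over the cells.

Thus we approximate the target by reweighting the sources with a function of the domain posterior, and pay $\delta$ per unit of curvature. Affine combinations of the sources are free.

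To define the quantity that training controls, put
$$\ell_u(q,d)=u(q)+\tfrac{\partial}{\partial t}\,u\big(q+t(e_d-q)\big)\Big|_{t=0^+}\qquad(q_d>0).$$
For concave $u$ this is a proper loss for predicting $d$, and $u=-\phi$ gives the cross-entropy. Our penalty is
$$\mathcal P(h)=\max_{c,\;A\subseteq\mathcal Y}\ \sup_{\|u\|\le1}\ \mathrm{Cov}_c\Big(h_A(X),\ \ell_u\big(\hat\pi_c(X),D\big)\Big).\tag{2}$$
It measures how strongly the prediction is correlated with the *losses* of the domain classifier. It involves neither the true posterior nor the target. Affine $u$ show that $\mathcal P(h)<\infty$ requires $\hat Y\perp D\mid Y,G$. Section 7 relaxes this for finite samples.

**Theorem 1 (upper bound).** *Every stable classifier has $\mathcal P(h)\le\delta$. For every classifier with $\mathcal P(h)<\infty$ and every target,*
$$\mathcal R_{\rm tgt}(h)\le\mathcal R_{\rm src}(h)+\bar{\mathcal E}_{\delta+\mathcal P(h)},\qquad
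\Delta_{\rm tgt}(h)\le\Delta_{\rm src}(h)+2\,\bar{\mathcal E}_{\delta+\mathcal P(h)}.$$

**Takeaways:** The target-dependent term now shrinks with two source quantities, $\delta$ and $\mathcal P(h)$. Requiring $\mathcal P(h)\le\delta$ excludes no stable classifier.

**Theorem 2 (lower bound for every configuration).** *Fix probability measures $\nu_1,\dots,\nu_m$ on a measurable space, positive weights with mixture $\nu$, and a probability measure $Q\le B\nu$. Let $\mathcal E_\delta(Q)$ be computed for these sources. Fix $\delta>0$ and $n\ge1$, and put $M=\lceil e^{64n\delta+16}\rceil$. There are problems $0,1,\dots,M$, with two classes, two groups and a common two-element class $\mathcal H$, that have the following properties.*

1. *They have the same pooled laws $\mu_c$, and one $\hat\pi$ satisfies Assumption 2 in all of them.*
2. *In problem 0, the domains differ only in the law of one input coordinate. This law is $\nu_d$ in source $d$. In the target it is $Q$ in one cell and $\nu$ in the others, so $\bar{\mathcal E}_\delta=\mathcal E_\delta(Q)/4$.*
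3. *Let a learner know all the problems and this target, receive $n$ source samples $(X,D)$ per cell from an unknown one of them, and output any classifier $\hat h$. Suppose that in each problem $\mathcal R_{\rm src}(\hat h)\le\mathcal R^*(0)+\eta$ with probability at least $3/4$. Then in problem 0, with probability at least $1/2$,*
$$\mathcal R_{\rm tgt}(\hat h)-\mathcal R_{\rm src}(\hat h)\ge\tfrac14\bar{\mathcal E}_\delta-6B\eta,\qquad
\Delta_{\rm tgt}(\hat h)\ge\tfrac12\bar{\mathcal E}_\delta-6B\eta .$$

**Takeaways:** The source and target laws are prescribed in advance, and only the task built on them is adversarial. A learner that approaches the benchmark accuracy must pay $\mathcal E_\delta$, even if it knows the target. The constants in front of $\bar{\mathcal E}_\delta$ do not depend on $m$, $B$, $n$ or any dimension.

## 5 An Information-Theoretic View

For probability measures on $\Sigma$, write $\rho\succeq\rho'$ if $\int f\,d\rho\ge\int f\,d\rho'$ for all continuous convex $f$. For laws of posteriors, this says that $\rho$ comes from a more informative observation.

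**Theorem 3 (duality for unique information).** *If probability measures $\rho_+,\rho_-$ on $\Sigma$ have the same mean, then*
$$\sup_{\|u\|\le1}\int u\,d(\rho_+-\rho_-)=\min_{\rho\succeq\rho_+,\ \rho\succeq\rho_-}\int\phi\,d(2\rho-\rho_+-\rho_-).\tag{3}$$
*If $\rho_\pm$ is the law of the posterior of $D$ given a standard Borel observation $V_\pm$, the common value is*
$$\min\big\{I(D;V_+\mid V_-)+I(D;V_-\mid V_+)\big\},\tag{4}$$
*where the minimum is over joint laws with the given marginals for $(D,V_+)$ and $(D,V_-)$.*

Expression (4) is the sum of the two unique informations of Bertschinger et al.

This identity links the two bounds. Suppose a balanced $\pm1$ feature has covariance at most $\delta\|u\|$ with every $u(\pi)$. By (3), there is an additional signal, carrying at most $\delta$ nats about the domain, after which the posterior is *exactly* independent of that feature. The domain classifier may have missed this signal. The learner therefore cannot rule out that the feature is safe, and must use it to match the benchmark.

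**Theorem 4 (the two ends of the scale).** *In each cell:*

1. *$\mathcal E_\delta(Q)$ is nondecreasing and concave in $\delta$, and $\mathcal E_{k\delta}\le k\,\mathcal E_\delta$ for $k\ge1$.*
2. *It is at most the TV distance from $Q$ to the affine span of the sources, with equality if $\delta\ge H(D\mid X)$.*
3. *It tends to zero as $\delta\to0$ if and only if $Q=v(\pi)\mu$ for some measurable $v$.*

**Takeaways:** A uniform guess satisfies Assumption 2 with $\delta=\log m$. So without a guarantee on the domain classifier, the affine span is the limit of what finite data can ensure. As $\delta\to0$, every reweighting by a function of the posterior comes within reach. This gain requires the sources to overlap, since it disappears when $H(D\mid X)=0$.

## 6 Proposed Method

As in Lian et al., the first stage fits a domain classifier and freezes it. Here the relevant measure of fit is its cross-entropy on fresh data. The second stage solves
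$$\min_{h\in\mathcal H}\ \mathcal R_{\rm src}(h)\quad\text{subject to}\quad\Delta_{\rm src}(h)\le\gamma,\qquad\mathcal P(h)\le\delta .\tag{5}$$
Varying $\gamma$ traces the utility–fairness front. The program is convex when $\mathcal H$ is a convex class of randomized classifiers.

**Theorem 5 (optimality).** *Any solution $\hat h$ of (5) has $\mathcal R_{\rm src}(\hat h)\le\mathcal R^*(\gamma)$. On every target,*
$$\mathcal R_{\rm tgt}(\hat h)-\mathcal R_{\rm src}(\hat h)\le2\bar{\mathcal E}_\delta,\qquad\Delta_{\rm tgt}(\hat h)\le\gamma+4\bar{\mathcal E}_\delta .$$

At $\gamma=\eta=0$, both bounds are within a factor of eight of Theorem 2.

## 7 Training from Samples

Let $\mathcal H$ be finite, and draw $n$ samples $(X,D)$ per cell, independently of $\hat\pi$. For an integer $r\ge1$, round $\hat\pi$ to $\tilde\pi\in\Sigma$ with $\tilde\pi_d\propto\lfloor r\hat\pi_d\rfloor+1$. For $\beta\in(0,1)$, put
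$$\epsilon=\sqrt{\frac2n\Big(m^2(r+1)^{m-1}+|\mathcal Y|+\log\frac{2|\mathcal Y||\mathcal G||\mathcal H|}{\beta}\Big)},\qquad
\delta_n=\delta+\frac mr+3\epsilon\log(r+m),$$
and write $|u|_0=\max_d|u(e_d)|$. Let $\hat h$ minimize the empirical risk over $\mathcal H$, subject to an empirical EOD violation of at most $\gamma+2\epsilon$ and to
$$\widehat{\mathrm{Cov}}_c\big(h_A,\ell_u(\tilde\pi,D)\big)\le\delta_n\|u\|+3\epsilon|u|_0\qquad\text{for all }c,A,u.\tag{6}$$

**Theorem 6 (finite samples).** *With probability at least $1-\beta$, we have $\mathcal R_{\rm src}(\hat h)\le\mathcal R^*(\gamma)+2\epsilon$ and $\Delta_{\rm src}(\hat h)\le\gamma+4\epsilon$. On the same event, both bounds of Theorem 1 hold for $\hat h$ on every target, with the distance in each cell replaced by*
$$\inf_{\mathbb E_\mu u(\pi)=1}\big\{\mathrm{TV}(Q,u(\pi)\mu)+2\delta_n\|u\|+6\epsilon|u|_0\big\}.\tag{7}$$

Take $r=\lceil n^{1/(m+1)}\rceil$ and keep the other parameters fixed. Then $\epsilon$ and $\delta_n-\delta$ are $O(n^{-1/(m+1)}\log n)$, whatever the input space, and (7) tends to $\mathcal E_{2\delta}(Q)$.

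Assumption 2 can also be replaced by a model class. If $\pi$ lies in a known finite class $\mathcal F$, the averaged Bayes predictor trained on $n$ samples has expected excess cross-entropy at most $\log|\mathcal F|/n$ (Yang and Barron 1999). Markov's inequality then supplies $\delta$ at any fixed confidence. Conversely, the posteriors in Theorem 2 form a class with $\log|\mathcal F|/n\to64\delta$. Hence, for two classes and two groups, as $n\to\infty$ with $\log|\mathcal F|/n$ fixed, the best guarantee compatible with vanishing excess risk is
$$\Theta\big(\bar{\mathcal E}_{\log|\mathcal F|/n}\big).$$

## 8 Examples

Suppose that, in a cell, the domains differ only in the law of $S=s(X)\in\mathbb R^k$, where $s$ is an arbitrary unknown measurable map. Let these laws be proportional to $e^{\langle\theta,s\rangle}\nu_0(ds)$. Assume the source parameters affinely span $\mathbb R^k$, and let the target parameter be arbitrary.

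**Theorem 7 (rates).** *As $\delta\to0$, with constants that do not depend on the map $s$:*

1. *If $\nu_0$ has bounded support, then $\mathcal E_\delta=\Theta(\delta)$, unless the target law lies in the affine span of the source laws, in which case $\mathcal E_\delta=0$.*
2. *If $\nu_0$ is Gaussian, then $\mathcal E_\delta\le\delta\,e^{O(\sqrt{\log(1/\delta)})}$.*

Part 2 covers the nonlinear model of Rosenfeld et al. when the environments share a variance. In both parts, the TV distance to the source mixture does not decrease with $\delta$.

**Theorem 8 (separate penalties lose a square root).** *For each $0<\delta\le1/12$ there is a problem with two sources whose unique Bayes classifier is fair on the sources and, within each cell, is independent of $D$ and independent of $\hat\pi(X)$. On some target its EOD violation is at least $\sqrt\delta/20$. On the same target, any solution of (5) with $\gamma=0$ has violation at most $2\delta$.*

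That classifier minimizes the source error plus any nonnegative penalties that vanish under these independence relations. Mutual information and distance correlation are both penalties of this kind.

## 9 Conclusion

The unavoidable cost of moving to an unseen domain is the extrapolation distance (1), up to a universal constant. It is attained by decorrelating predictions from the losses of a domain classifier.

The results have limits. The method needs a valid bound $\delta$, and the lower bound assumes a bounded density ratio. The sampling error in Theorem 6 deteriorates with $m$ and is not claimed to be optimal. We have not studied efficient computation of the penalty or its empirical performance.

## References

- Albuquerque, I., Monteiro, J., Darvishi, M., Falk, T., and Mitliagkas, I. 2019. Generalizing to unseen domains via distribution matching. arXiv:1911.00804.
- Balakrishnan, S., Kennedy, E., and Wasserman, L. 2023. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
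- Bao, Y., Chang, S., and Barzilay, R. 2022. Learning stable classifiers by transferring unstable features. *ICML*.
- Basu, D. 1955. On statistics independent of a complete sufficient statistic. *Sankhyā* 15.
- Bertschinger, N., Rauh, J., Olbrich, E., Jost, J., and Ay, N. 2014. Quantifying unique information. *Entropy* 16.
- Bołbotowski, K., and Bouchitté, G. 2024. Kantorovich–Rubinstein duality theory for the Hessian. arXiv preprint.
- Chen, Y., Rosenfeld, E., Sellke, M., Ma, T., and Risteski, A. 2022. Iterative feature matching: toward provable domain generalization with logarithmic environments. *NeurIPS*.
- Chernozhukov, V., et al. 2018. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.
- Dong, Y., et al. 2024. How does distribution matching help domain generalization: an information-theoretic analysis. arXiv:2406.09745.
- Donoho, D., and Liu, R. 1991. Geometrizing rates of convergence, II. *Annals of Statistics* 19.
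- Dwork, C., Hu, L., and Shao, H. 2025. How many domains suffice for domain generalization? arXiv:2506.16704.
- Fan, K. 1953. Minimax theorems. *PNAS* 39.
- Hyvärinen, A., and Morioka, H. 2016. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*.
- Ilmanen, T. 1993. The level-set flow on a manifold. *Proc. Sympos. Pure Math.* 54.
- Krueger, D., et al. 2021. Out-of-distribution generalization via risk extrapolation. *ICML*.
- Li, Z., Cai, R., Chen, G., Sun, B., Hao, Z., and Zhang, K. 2023. Subspace identification for multi-source domain adaptation. arXiv:2310.04723.
- Lian, T., Hu, G., Kollias, D., Yang, X., and Celiktutan, O. 2025. Fair domain generalization: an information-theoretic view. arXiv:2507.05823.
- Pham, T.-H., Zhang, X., and Zhang, P. 2023. Fairness and accuracy under domain generalization. *ICLR*.
- Polyanskiy, Y., and Wu, Y. 2019. Dualizing Le Cam's method, with applications to estimating the unseens. arXiv preprint.
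- Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.
- Rosenbaum, P., and Rubin, D. 1983. The central role of the propensity score in observational studies for causal effects. *Biometrika* 70.
- Rosenfeld, E., Ravikumar, P., and Risteski, A. 2021. The risks of invariant risk minimization. *ICLR*.
- Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *JASA* 66.
- Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.
- Wyner, A. 1975. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.
- Yang, Y., and Barron, A. 1999. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.

# Supplementary Material

Appendix A states the lemmas, B proves the theorems, C proves the lemmas, and D compares bounds.

## A. Lemmas

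We use three classical facts.

**(F1)** (Fan 1953.) Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $C$ be convex. If $\Lambda:K\times C\to\mathbb R$ is continuous and affine in its first argument and convex in its second, then $\max_K\inf_C\Lambda=\inf_C\max_K\Lambda$.

**(F2)** (Strassen 1965.) If $\rho\succeq\rho'$, there is a Borel map $\Pi:\Sigma\times[0,1]\to\Sigma$ such that, for independent $q\sim\rho'$ and uniform $U$, we have $\Pi(q,U)\sim\rho$ and $\mathbb E[\Pi(q,U)\mid q]=q$.

**(F3)** (Rockafellar 1970, Corollary 17.2.1 and Theorem 10.2.) The largest convex minorant of a continuous $f:\Sigma\to\mathbb R$ is continuous. Its value at $p$ is $\inf\sum_i\lambda_if(q_i)$, over finite convex combinations $p=\sum_i\lambda_iq_i$.

**Lemma 1 (second-order error).** *If $\operatorname{supp}p\subseteq\operatorname{supp}q$, then*
$$\Big|u(p)-\sum_dp_d\,\ell_u(q,d)\Big|\le\|u\|\,\mathrm{KL}(p\|q).$$
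*In particular, $|\ell_u(q,d)|\le|u|_0+\|u\|\log(1/q_d)$.*

**Lemma 2 (insertion).** *If $f_+,f_-$ are continuous and convex on $\Sigma$ with $f_++f_-\le2\phi$, there is $u$ with $\|u\|\le1$, $f_+\le\phi+u$ and $f_-\le\phi-u$.*

**Lemma 3 (dual witness).** *If $Q\ll\mu$, there is a measurable $\psi$ with values in $[-1,1]$ such that*
$$\int\psi\,d\mu=0,\qquad\int\psi\,dQ=\mathcal E_\delta(Q),\qquad\int\psi\,u(\pi)\,d\mu\le\delta\|u\|\quad\text{for all }u .$$

**Lemma 4 (soft covering, after Wyner 1975).** *Let $L_j=dP_j/dP_0$ for $j=1,\dots,M$. Suppose that under $P_0$, given some $\sigma$-field $\mathcal C$, the $L_j$ are i.i.d. with mean one. If $\mathrm{KL}(P_1\|P_0)\le\kappa$ and $\log M\ge16(\kappa+1)$, then $\mathrm{TV}\big(\frac1M\sum_{j=1}^MP_j,\,P_0\big)\le\frac14$.*

## B. Proofs of Theorems

**Proof of Theorem 1.** Fix a cell and $A\subseteq\mathcal Y$. By Assumption 2, $\operatorname{supp}\pi\subseteq\operatorname{supp}\hat\pi$ almost surely. By Lemma 1, $\ell_u(\hat\pi,D)$ is integrable, and its conditional mean given $X$ is within $\|u\|\,\mathrm{KL}(\pi\|\hat\pi)$ of $u(\pi)$. Since $|h_A-\mathbb Eh_A|\le1$,
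$$\big|\mathrm{Cov}(h_A,\ell_u(\hat\pi,D))-\mathrm{Cov}(h_A,u(\pi))\big|\le\delta\|u\|.\tag{8}$$
For stable $h$ the second covariance is zero, so $\mathcal P(h)\le\delta$.

Now let $\mathcal P(h)<\infty$. By scaling, the first covariance in (8) is at most $\mathcal P(h)\|u\|$. This includes the case $\|u\|=0$, because all multiples of $u$ are then admissible in (2). If $\mathbb E_\mu u(\pi)=1$, then
$$\int h_A\,d(Q-\mu)=\int h_A\,d\big(Q-u(\pi)\mu\big)+\mathrm{Cov}(h_A,u(\pi)).\tag{9}$$
The right side is at most $\mathrm{TV}(Q,u(\pi)\mu)+(\delta+\mathcal P(h))\|u\|$.

Let $t_c$ be the TV distance between the laws of $\hat Y$ under $Q_c$ and $\mu_c$. Maximizing over $A$ and minimizing over $u$ gives $t_c\le\mathcal E_{\delta+\mathcal P(h)}(Q_c)$.

The risk increases by at most the average of the $t_c$. Each term of $\Delta$ increases by at most $t_{y,g}+t_{y,g'}$, and each cell occurs in $|\mathcal G|-1$ terms. Hence $\Delta$ increases by at most twice that average. ∎

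**Proof of Theorem 2.** We use Theorem 3, whose proof below is independent of this one.

*Step 1: a hidden refinement of the posterior.* Let $\pi(s)$ be the domain posterior for $\nu_1,\dots,\nu_m$, and write $\mathcal E=\mathcal E_\delta(Q)$. Take $\psi$ from Lemma 3. Applying that lemma to affine $u$ gives $\int\psi\,\pi\,d\nu=0$.

Let $\rho_\pm$ be the law of $\pi$ under the probability measure $(1\pm\psi)\nu$. These laws have equal means, and $\int u\,d(\rho_+-\rho_-)\le2\delta\|u\|$. By Theorem 3, there is $\rho\succeq\rho_\pm$ with
$$\int\phi\,d\big(\rho-\tfrac12\rho_+-\tfrac12\rho_-\big)\le\delta.\tag{10}$$
Let $\Pi_+$ and $\Pi_-$ be the maps that (F2) gives for $\rho\succeq\rho_+$ and $\rho\succeq\rho_-$.

*Step 2: the problems.* Draw independently $Y$ uniform on $\{-1,1\}$, $G$ uniform on $\{1,2\}$, $S\sim\nu$, and $U_1,\dots,U_M$ uniform on $[0,1]$. Given these, draw a sign $\sigma$ with mean $\psi(S)$. Let $Z$ equal $Y$ or $\sigma$ according to an independent fair coin. The input is
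$$X=(S,\sigma,Z,G,U_1,\dots,U_M).$$
In problem $j$, draw $D$ from $\pi^j(X)$, where
$$\pi^0(X)=\pi(S),\qquad\pi^j(X)=\Pi_\sigma\big(\pi(S),U_j\big)\quad(j\ge1).$$
Take $\hat\pi=\pi^0$. Let $\mathcal H$ consist of a constant classifier and $h^*(X)=Z$.

The pooled laws do not depend on $j$. The sign $\sigma$ is uniform, and $\pi(S)\sim\rho_\pm$ given $\sigma=\pm1$. Since $\mathbb E[\pi^j\mid S,\sigma]=\pi^0$, the source weights are the same in all problems, and (10) gives, in every cell,
$$\mathbb E\,\mathrm{KL}(\pi^j\|\pi^0)=\mathbb E\phi(\pi^j)-\mathbb E\phi(\pi^0)\le\delta .$$
This proves part 1.

In problem 0, $S\sim\nu_d$ given $D=d$, and the law of $X$ given $(S,Y,G)$ does not depend on $d$. Define the target by replacing $\nu$ with $Q$ in the cell $c_0=(-1,2)$ only. All densities in (1) are functions of $S$, so the distance is $\mathcal E$ in $c_0$ and zero elsewhere. This proves part 2.

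*Step 3: accuracy forces the use of $Z$.* We have $\Pr(Y=Z\mid X)=1$ if $Z\ne\sigma$, and $2/3$ otherwise. Also $\mathcal R_{\rm src}(h^*)=1/4$. Hence every classifier satisfies
$$\mathcal R_{\rm src}(h)\ge\tfrac14+\tfrac13\Pr(\hat Y\ne Z).\tag{11}$$
In problem $j\ge1$, the posterior $\pi^j$ has law $\rho$ given either value of $\sigma$. It is therefore independent of $(\sigma,Y,G,Z)$. So $h^*$ is stable and fair, and $\mathcal R^*(0)=1/4$.

*Step 4: the samples do not reveal the problem.* Let $P_j$ be the law of the $4n$ samples in problem $j$. The martingale property gives $P_j\ll P_0$, with
$$L_j=\prod_i\frac{\pi^j(X_i)_{D_i}}{\pi^0(X_i)_{D_i}},\qquad\mathrm{KL}(P_j\|P_0)\le4n\delta .$$
Let $\mathcal C$ be generated by all the data except the $U$ coordinates. Under $P_0$ those coordinates are independent of $\mathcal C$, and $L_j$ uses only the $j$th one of each sample. Thus the $L_j$ are conditionally i.i.d. with mean one, and Lemma 4 applies.

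The event $\mathcal R_{\rm src}(\hat h)\le\frac14+\eta$ has probability at least $3/4$ in every problem $j\ge1$. It therefore has probability at least $1/2$ in problem 0.

*Step 5: the error on the target.* On that event, put $b_c=\mu_c(\hat Y\ne Z)$. By (11), $\sum_cb_c\le12\eta$. In the target cell $c_0$, the disagreement probability is at most $Bb_{c_0}$.

Given $Y=-1$ and $S$, the probability that $Z=1$ is $(1+\psi(S))/4$. Its average is $1/4$ under $\nu$ and $(1+\mathcal E)/4$ under $Q$. With $c_1=(-1,1)$, and since $B\ge1$,
$$\Delta_{\rm tgt}\ge\tfrac12\big(\tfrac{\mathcal E}4-Bb_{c_0}-b_{c_1}\big)\ge\tfrac{\mathcal E}8-6B\eta,$$
$$\mathcal R_{\rm tgt}-\mathcal R_{\rm src}\ge\tfrac14\big(\tfrac{\mathcal E}4-(B+1)b_{c_0}\big)\ge\tfrac{\mathcal E}{16}-6B\eta .$$
Substituting $\mathcal E=4\bar{\mathcal E}_\delta$ proves part 3. ∎

**Proof of Theorem 3.** Let $p$ be the common mean. The set of admissible $\rho$ is weakly compact. It contains the law with mass $p_d$ at $e_d$, so the minimum is attained.

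If $\rho$ is admissible and $\|u\|\le1$, convexity gives
$$\int(\phi+u)\,d\rho_++\int(\phi-u)\,d\rho_-\le2\int\phi\,d\rho .$$
This proves "$\le$" in (3).

For the converse, let $f_\pm$ range over continuous convex functions. With the minimum on the right taken over all probability measures on $\Sigma$,
$$\min_{\rho\succeq\rho_\pm}2\!\int\!\phi\,d\rho=\min_\rho\sup_{f_\pm}\Big\{\int(2\phi-f_+-f_-)\,d\rho+\int f_+\,d\rho_++\int f_-\,d\rho_-\Big\}.$$
Exchange the minimum and supremum by (F1). The first integral becomes $\min_\Sigma(2\phi-f_+-f_-)$, a constant that can be absorbed into $f_+$. The value is thus
$$\sup\Big\{\int f_+\,d\rho_++\int f_-\,d\rho_-\ :\ f_++f_-\le2\phi\Big\}.$$
By Lemma 2, this is at most $\int\phi\,d(\rho_++\rho_-)+\sup_{\|u\|\le1}\int u\,d(\rho_+-\rho_-)$. This proves (3).

For any joint law in (4), let $\rho$ be the law of the posterior given $(V_+,V_-)$. Jensen's inequality gives $\rho\succeq\rho_\pm$, and the objective in (4) equals $\int\phi\,d(2\rho-\rho_+-\rho_-)$.

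Conversely, fix an admissible $\rho$. By (F2), each $V_\pm$ can be coupled with $\Pi\sim\rho$ so that $\mathbb E[\Pi\mid V_\pm]$ is the posterior given $V_\pm$. Glue the two couplings along $\Pi$, and then draw $D$ from $\Pi$. Both required marginals hold, and
$$H(D\mid V_+,V_-)\ge H(D\mid\Pi)=-\int\phi\,d\rho .$$
So the objective in (4) is at most $\int\phi\,d(2\rho-\rho_+-\rho_-)$. ∎

**Proof of Theorem 4.** Part 1 holds because (1) is an infimum of affine functions of $\delta$ with nonnegative coefficients.

Source $d$ has law $(\pi_d/p_d)\mu$, where $p_d$ is its weight. Hence the normalized affine $u$ give exactly the affine span of the sources, which proves the inequality in part 2.

For a general normalized $u$, let $a$ be the affine function that agrees with it at the vertices, and put $v=u-a$. The convex functions $\|u\|\phi\pm v$ vanish at the vertices and so are nonpositive. Thus $|v|\le-\|u\|\phi$. The affine function $a'=a+\mathbb Ev(\pi)$ is normalized, and
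$$\mathrm{TV}\big(u(\pi)\mu,\,a'(\pi)\mu\big)\le\mathbb E|v(\pi)|\le\|u\|\,H(D\mid X).$$
So for $\delta\ge H(D\mid X)$, replacing $u$ by $a'$ does not increase (1).

Finally, $\mathcal E_\delta\to\inf_u\mathrm{TV}(Q,u(\pi)\mu)$ as $\delta\to0$. Polynomials have finite curvature and are dense in $L^1$ of the law of $\pi$, and adding a constant restores the normalization. The measures $v(\pi)\mu$ with integrable $v$ form a closed set in total variation. Part 3 follows. ∎

**Proof of Theorem 5.** By Theorem 1, every classifier in the definition of $\mathcal R^*(\gamma)$ is feasible for (5). This gives the source risk bound. Apply Theorem 1 to $\hat h$, and use $\mathcal E_{\delta+\mathcal P(\hat h)}\le\mathcal E_{2\delta}\le2\mathcal E_\delta$. ∎

**Proof of Theorem 6.** Rounding gives $\tilde\pi_d\ge\max(r\hat\pi_d,1)/(r+m)$. Hence $\tilde\pi$ has excess cross-entropy at most $\delta+m/r$. By Lemma 1, $|\ell_u(\tilde\pi,D)|\le|u|_0+\|u\|\log(r+m)$.

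The integers $\lfloor r\hat\pi_d\rfloor$ lie in $[0,r]$ and their sum lies in $(r-m,r]$. So $T=(\tilde\pi,D)$ takes at most $N=m^2(r+1)^{m-1}$ values.

Apply Hoeffding's inequality to $h_A(X)f(T)$ for every cell, every $h\in\mathcal H$, every $A$, and each of the at most $2^N$ sign functions $f$. By a union bound, with probability at least $1-\beta$, all empirical means are within $\epsilon$ of their expectations. By linearity, this extends to all $f$ with $|f|\le1$.

The cases $A=\mathcal Y$ and $f=1$ are included. On this event, risks are therefore estimated within $\epsilon$, EOD violations within $2\epsilon$, and $\mathrm{Cov}(h_A,f(T))$ within $3\epsilon\max|f|$. Combining this with (8) for $\tilde\pi$ gives
$$\big|\widehat{\mathrm{Cov}}(h_A,\ell_u(\tilde\pi,D))-\mathrm{Cov}(h_A,u(\pi))\big|\le\delta_n\|u\|+3\epsilon|u|_0 .$$
Every stable $h\in\mathcal H$ with $\Delta_{\rm src}(h)\le\gamma$ is thus feasible, and the two source bounds follow.

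By (6), every feasible $h$ has $\mathrm{Cov}(h_A,u(\pi))\le2\delta_n\|u\|+6\epsilon|u|_0$. Insert this into (9) and conclude as in Theorem 1. ∎

**Proof of Theorem 7.** Write the target parameter as $\sum_d\alpha_d\theta_d$ with $\sum_d\alpha_d=1$. Then $dQ/d\mu=C_0\prod_d\pi_d^{\alpha_d}$ for a constant $C_0$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that is zero on $[0,1]$ and one on $[2,\infty)$. For small $a>0$, put
$$v_a(p)=C_0\prod_dp_d^{\alpha_d}\,\chi(p_d/a).$$
Its second derivatives give $\|v_a\|\le Ca^{-K}$, where $K=2+\sum_d|\alpha_d|$. Taking $u=v_a+1-\mathbb Ev_a(\pi)$ in (1) yields
$$\mathcal E_\delta\le Q\big(\min_d\pi_d<2a\big)+C\delta a^{-K}.$$

If $S$ is bounded, the first term vanishes for some fixed $a$, so $\mathcal E_\delta=O(\delta)$. For $\delta\le\log m$, Theorem 4 gives $\mathcal E_\delta\ge(\delta/\log m)\,\mathcal E_{\log m}$. The last factor is the distance to the affine span, which is positive for targets outside it.

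In the Gaussian case, $\log(1/\pi_d)\le C(1+|S|)$. The first term is therefore at most $Ce^{-c\log^2(1/a)}$ for some $c>0$. Choose $\log(1/a)=\sqrt{\log(1/\delta)/c}$. ∎

**Proof of Theorem 8.** Let $t=\sqrt{3\delta}/4\le1/8$. Draw independent uniform signs $\xi,\sigma,Y$ and an independent uniform $G\in\{1,2\}$. Let $Z$ equal $Y$ or $\sigma$ according to a fair coin. Put
$$X=(\xi,\sigma,Z),\qquad\pi_1=\tfrac12+\tfrac\xi4+t\xi\sigma,\qquad\hat\pi_1=\tfrac12+\tfrac\xi4 .$$
Bounding KL by $\chi^2$ gives excess cross-entropy at most $16t^2/3=\delta$.

As in (11), $Z$ is the unique Bayes classifier. It is fair on the sources because $G$ is independent of everything else. Within each cell it is independent of $\hat\pi$, and also of $D$, since $\mathbb E[\pi_1\mid\sigma]=1/2$.

Define the target by reweighting the cell $(-1,2)$ with $u(\pi)=\pi_1^2/\mathbb E\pi_1^2$. We have
$$\mathbb E[\sigma\pi_1^2]=t/2,\qquad\tfrac5{16}\le\mathbb E\pi_1^2\le\tfrac12 .$$
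So the mean of $\sigma$ in that cell becomes at least $t$, and $\Pr(Z=1)$ increases by at least $t/4$. The EOD violation of $Z$ is at least $t/8\ge\sqrt\delta/20$.

As functions of $p_1$, we have $\phi''\ge4$ and $0\le u''\le32/5$. Thus $\|u\|\le2$ and $\bar{\mathcal E}_\delta\le\delta/2$. Theorem 5 gives the bound $2\delta$. ∎

## C. Proofs for the Lemmas

**Proof of Lemma 1.** Work in the face of $\Sigma$ whose relative interior contains $q$, and put $L=\|u\|$. The functions $L\phi\pm u$ are convex and have subgradients at $q$. Any two such subgradients sum to the gradient of $2L\phi$, so each is unique. Hence $u$ is differentiable at $q$ within the face, and
$$\sum_dp_d\,\ell_u(q,d)=u(q)+\nabla u(q)\cdot(p-q).$$
The tangent inequalities for $L\phi\pm u$ read
$$L\,\mathrm{KL}(p\|q)\pm\big(u(p)-u(q)-\nabla u(q)\cdot(p-q)\big)\ge0 .$$
This is the first claim. The second follows by taking $p=e_d$. ∎

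**Proof of Lemma 2.** Let $F$ be the largest convex minorant of $2\phi-f_-$. It is continuous by (F3), and $f_+\le F\le2\phi-f_-$. We claim that $2\phi-F$ is also convex. By (F3),
$$2\phi(p)-F(p)=\sup_{p=\sum_i\lambda_iq_i}\Big\{\sum_i\lambda_if_-(q_i)-2\Big(\sum_i\lambda_i\phi(q_i)-\phi(p)\Big)\Big\}.$$

Every channel $W$ from $\{1,\dots,m\}$ to a finite set gives such a decomposition, through $\lambda_iq_{i,d}=p_dW(i\mid d)$. Every decomposition arises in this way, with the rows for $p_d=0$ chosen arbitrarily. The inner bracket is the mutual information $I(p,W)$.

Let $\tilde f(z)=|z|_1f_-(z/|z|_1)$ and $\tilde f(0)=0$. This function is convex on the nonnegative orthant, and
$$2\phi(p)-F(p)=\sup_W\Big\{\sum_i\tilde f\big((p_dW(i\mid d))_d\big)-2I(p,W)\Big\}.$$
For fixed $W$, the sum is convex in $p$ and the mutual information is concave in $p$. The set of channels does not depend on $p$, so the supremum is convex. The function $u=F-\phi$ therefore has all the required properties. ∎

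**Proof of Lemma 3.** For $f\in L^\infty(\mu)$ with $0\le f\le1$, put
$$\Lambda(f,u)=\int f\,d(Q-\mu)-\mathrm{Cov}_\mu(f,u(\pi))+\delta\|u\|.$$
Adding a constant to $u$ does not change $\Lambda$. For normalized $u$, we have $\Lambda=\int f\,d(Q-u(\pi)\mu)+\delta\|u\|$. Hence $\mathcal E_\delta(Q)=\inf_u\max_f\Lambda$.

The admissible $f$ form a weak-* compact convex set. Since $Q\ll\mu$, the function $\Lambda$ is weak-* continuous and affine in $f$, and it is convex in $u$. By (F1), some $f$ satisfies $\inf_u\Lambda(f,u)=\mathcal E_\delta(Q)$.

This infimum is finite, so scaling $u$ forces $\mathrm{Cov}_\mu(f,u(\pi))\le\delta\|u\|$ for all $u$. The infimum is then attained at $u=0$, which gives $\int f\,d(Q-\mu)=\mathcal E_\delta(Q)$. Take $\psi=f-\int f\,d\mu$. ∎

**Proof of Lemma 4.** Put $L_j'=L_j\mathbf 1\{L_j\le\sqrt M\}$. Given $\mathcal C$, the average of the $L'_j$ has variance at most $M^{-1/2}$. Therefore
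$$\mathbb E_0\Big|\frac1M\sum_jL_j-1\Big|\le M^{-1/4}+2P_1\big(L_1>\sqrt M\big).$$
Since $x\log(1/x)\le1$, we have $\mathbb E_1(\log L_1)_+\le\kappa+1$. Markov's inequality bounds the last probability by $2(\kappa+1)/\log M\le1/8$. The TV distance is thus at most $\frac12e^{-4}+\frac18<\frac14$. ∎

## D. Comparisons with the Theoretical Bounds

**Lian et al. (2025).** The target-dependent term of their EOD bound is
$$\frac2{|\mathcal Y||\mathcal G|}\sum_c\mathrm{TV}(Q_c,\text{source mixture in cell }c).$$
Theorem 1 has the same coefficient, with each TV distance replaced by an extrapolation distance. By Theorem 4, the new term is never larger. In the setting of Theorem 7 it tends to zero with $\delta$ for solutions of (5), while the old term stays fixed.

**Nearest source, convex hull and affine span.** Pham et al. (2023), Albuquerque et al. (2019) and Krueger et al. (2021) work with these three sets, respectively, each with its own criterion. All three sets consist of measures $u(\pi)\mu$ with affine $u$. Measured in TV, the distance to each is at least $\mathcal E_\delta$.

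**Summary:** By Theorems 2 and 4, distance to the affine span is the right remainder when the domain classifier comes with no guarantee. Given a guarantee $\delta$, the right remainder is $\mathcal E_\delta$.
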